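# The Minimax Simulation Budget for the Exclusion–Inclusion Gap with Many Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many simulation calls are needed to bring the exclusion–inclusion gap of Ondes and Hunter, measured in the $p$-norm, below a tolerance $\tau$ for $d$ Lipschitz objectives on a $q$-dimensional cube. Their sufficient budget grows as $d^{(q+2)/p}$, up to a logarithm, and we show that no tuning of their algorithm does better than $d^{2/p}$. We keep their sampling scheme and change the set that is returned. Under the same assumptions, the new rule replaces the $p$-norm of the componentwise estimation tolerances by their $2p$-norm, up to a logarithmic factor. For unit Lipschitz and noise constants and failure probability $\alpha$, the resulting budget has order

$$\tau^{-(q+2)}\Big[d\min\big\{d,\ \ln(1+\tau^{-2q}/d)\big\}\Big]^{1/p}\ln\frac{d}{\tau\alpha}.$$

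We prove a lower bound of the same order for all sequential algorithms when $2\le d\le\tau^{-p+\epsilon}$, and for all $d\ge2$ under the infinity norm. The power of $d$ persists under independent normal errors. For finite $p$, once $d$ exceeds a constant multiple of $\tau^{-p}\ln(1/\tau)$, no simulation is needed.

## 1 Introduction

An algorithm for multiobjective simulation optimization returns a finite set of decisions chosen from noisy estimates of their objective vectors. This set can fail by leaving part of the Pareto set uncovered or by containing decisions that are clearly dominated. Ondes and Hunter (2026) measure both failures with one indicator, the exclusion–inclusion gap. They bound it for the algorithm that samples a low-dispersion design equally and returns the sample-nondominated points, extending the single-objective analysis of Yakowitz et al. (2000). Their results give sufficient budgets. We ask what budget is necessary, and whether the sample-nondominated set is the right set to return.

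### 1.1 Sample Complexity with Many Objectives

The main theorem of Ondes and Hunter (2026, Theorem 2) shows that estimating each objective $k$ to within $\delta_k$ contributes at most $2\|\delta\|_p$ to the gap. Their allocation then uses a budget of order $d^{(q+2)/p}\ln d$ for finite $p$ and $\ln d$ for $p=\infty$. Choosing the design size and the tolerances separately in the same theorem lowers the first order to $d^{2/p}\ln d$. This is the cost of estimating every objective vector in the $p$-norm.

Related work on bandits treats finitely many alternatives. Auer et al. (2016) and Kone et al. (2023) identify Pareto sets under componentwise tolerances, which correspond to $p=\infty$. Ararat and Tekin (2023) use Euclidean tolerances. Their upper bound depends on a norm-sub-Gaussian noise parameter whose square is of order $d$ under unit componentwise noise, which corresponds to $d^{2/p}$ at $p=2$. Cheu et al. (2018) show that finding an approximate skyline, a special bi-objective problem, costs a logarithmic factor more than finding one good alternative. Our staircase construction in Section 4 adapts their idea of embedding many selection problems in one instance. On continuous domains, Zheng et al. (2026) give minimax budgets, up to logarithms, for the near-optimal regions of a single objective. To our knowledge, no lower bound for the exclusion–inclusion gap was known.

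### 1.2 Contributions

We give a selection rule whose estimation error is at most a constant times $\|\delta\|_{2p}[\ln(1+m^2)]^{1/(2p)}$ on $m$ design points (Theorem 1). It needs no further assumptions or samples. It reduces the factor $d^{2/p}$ in the budget to $d^{1/p}$, up to a logarithm. The sample-nondominated set cannot achieve this reduction (Proposition 1).

We then prove that the resulting budget is minimax optimal up to constant factors, jointly in the tolerance, failure probability, noise level, and number of objectives (Theorem 2). The match includes the logarithmic factors and holds against sequential algorithms. It covers all $d\geq 2$ except, for finite $p$, a window $d=(\ell/\tau)^{p+o(1)}$, where $\ell$ is the Lipschitz constant. Across this window the required budget falls to zero. Finally, the polynomial factors remain necessary when all errors are independent and normal (Theorem 3).

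### 1.3 Notation and Terminology

Vector inequalities are componentwise, and $y_+$ is the positive part of $y$. Let $[d]=\{1,\dots,d\}$. For $T\subseteq[d]$, let $1_T$ be its indicator vector, and let $\delta_T$ be $\delta$ with the entries outside $T$ set to zero. For $\mathcal A,\mathcal B\subseteq\mathbb R^d$, put $\mathbb D_p(\mathcal A,\mathcal B)=\sup_{y\in\mathcal A}\inf_{y'\in\mathcal B}\|y-y'\|_p$. The upper and lower images $\mathcal A^\uparrow$ and $\mathcal A^\downarrow$ are the closures of $\mathcal A+[0,\infty)^d$ and $\mathcal A-[0,\infty)^d$. We read $1/p$ as zero when $p=\infty$.

The *tent* on a cube with center $x_0$ and side $w$ is $(1-2\|x-x_0\|_\infty/w)_+$. The letters $c$ and $C$ denote positive constants that depend only on $q$, $p$, and, where it appears, $\epsilon$.

## 2 Problem Context

We minimize $f(x)=\mathbb E[F(x,\xi)]\in\mathbb R^d$ over $x\in\mathcal X$. One simulation call at $x$ returns one realization of $F(x,\xi)$. We use the assumptions of Ondes and Hunter (2026).

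**Assumption 1.** *The set $\mathcal X\subset\mathbb R^q$ is nonempty and compact, and $\|f(x)-f(x')\|_p\le\ell\|x-x'\|_r$ for all $x,x'\in\mathcal X$.*

**Assumption 2.** *Replications at each $x$ are i.i.d., and $\|F_k(x,\xi)-f_k(x)\|_{\psi_1}\le\eta_k$ for all $x$ and $k$, where $\|Z\|_{\psi_1}=\inf\{s>0:\mathbb Ee^{|Z|/s}\le2\}$.*

Errors may be dependent across objectives and across points. Let $\bar F(x)$ be the average of $n$ replications. Bernstein's inequality (Vershynin 2018, Section 2.8) gives an absolute constant $\kappa>0$ such that

$$\mathbb P\{|\bar F_k(x)-f_k(x)|\ge\delta_k\}\le2\exp\big(-\kappa n\min\{\delta_k^2/\eta_k^2,\ \delta_k/\eta_k\}\big).\tag{1}$$

Let $\mathcal X_m\subseteq\mathcal X$ be a design with $m$ points and dispersion $t=\sup_{x\in\mathcal X}\min_{x'\in\mathcal X_m}\|x-x'\|_r$. Let $\mathcal P$ and $\mathcal P_m$ be the Pareto sets of $f(\mathcal X)$ and $f(\mathcal X_m)$. By compactness, $\mathcal P^\uparrow=f(\mathcal X)+[0,\infty)^d$, and likewise for $\mathcal P_m^\uparrow$. The exclusion–inclusion gap of a nonempty returned set $\mathcal S\subseteq\mathcal X_m$ is

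$$G=\max\Big\{\mathbb D_p\big(\mathcal P^\uparrow,f(\mathcal S)^\uparrow\big),\ \mathbb D_p\big(\mathcal P^\uparrow,\operatorname{cl}(f(\mathcal S)^{\downarrow c})\cap\mathcal P_m^\uparrow\big)\Big\},$$

where the superscript $c$ denotes the complement.

We work with a pointwise form of $G$. A vector $z\ge0$ *clears $s$ from $x$* if $f_k(x)+z_k\ge f_k(s)$ for at least one $k$. A point $x$ is *$\rho$-served* if both of the following hold.

- (E) Some $s\in\mathcal S$ satisfies $\|(f(s)-f(x))_+\|_p\le\rho$.
- (I) Some $z\ge0$ with $\|z\|_p\le\rho$ clears every $s\in\mathcal S$ from $x$.

**Lemma 1 (Pointwise Form of the Gap).** *Let Assumption 1 hold. If every $x\in\mathcal X_m$ is $\rho$-served, then $G\le\ell t+\rho$. Conversely, if $G\le\rho$, then every $x\in\mathcal X$ is $\rho$-served.*

*Proof.* Because $\mathcal S$ is finite, $y\in\operatorname{cl}(f(\mathcal S)^{\downarrow c})$ exactly when each $s\in\mathcal S$ has some $k$ with $y_k\ge f_k(s)$.

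For the first claim, write a point of $\mathcal P^\uparrow$ as $f(x')+y$ with $y\ge0$. Choose $x\in\mathcal X_m$ within distance $t$ of $x'$, and take $s$ and $z$ from (E) and (I). The points $f(x)+y+(f(s)-f(x))_+$ and $f(x)+y+z$ lie in the first and second comparison sets of $G$, respectively. Each is within $\ell t+\rho$ of $f(x')+y$.

For the converse, both comparison sets are closed, so they contain points $y$ and $y'$ within $\rho$ of $f(x)$. Then $y\ge f(s)$ for some $s\in\mathcal S$, which gives (E). The vector $z=(y'-f(x))_+$ gives (I). $\square$

## 3 A Selection Rule with Smaller Estimation Error

Discarding $x'$ in favor of $x$ risks an exclusion error only on the objectives where the two are nearly tied. If there are few such objectives, discarding is safe. If there are many, keeping $x'$ is safe, because a small random set of objectives meets all the large sets of near-ties at once. The two risks balance at about $\sqrt d$ objectives.

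### 3.1 The Rule

Fix $\delta\in(0,\infty)^d$. For $p=\infty$, let $\Gamma=\|\delta\|_\infty$. For $p<\infty$, let

$$\Gamma=\min\bigg\{\|\delta\|_p,\ \|\delta\|_{2p}\Big[\ln\Big(1+m^2\frac{\|\delta\|_\infty^{2p}}{\|\delta\|_{2p}^{2p}}\Big)\Big]^{1/(2p)}\bigg\}.\tag{2}$$

For $x,x'\in\mathcal X_m$, put $\Delta(x,x')=\bar F(x')-\bar F(x)$ and $T(x,x')=\{k:\Delta_k(x,x')<4\delta_k\}$. We use three terms.

- The point $x$ *beats* $x'$ if $\Delta(x,x')\ge2\delta$.
- The point $x$ *shadows* $x'$ if $\Delta(x,x')\ge-2\delta$ and $\|\delta_{T(x,x')}\|_p<\Gamma$.
- A *leader* is a design point that no design point shadows.

> **Algorithm 1.** Obtain $n$ replications at each point of $\mathcal X_m$. Return the set $\mathcal S$ of design points that are neither beaten by a design point nor shadowed by a leader.

The selection step takes $O(m^2d)$ operations. Shadowing resembles dominance relations that allow exceptions on a few objectives, such as that of Farina and Amato (2004). It is not transitive, so discarding every shadowed point could let errors accumulate along chains. For this reason only leaders discard by shadowing.

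### 3.2 Bounding the Estimation Error

The next lemma is a weighted version of the standard random construction of a hypergraph transversal; see Alon (1990).

**Lemma 2 (Small Transversals).** *Consider at most $m$ sets $T\subseteq[d]$, each with $\|\delta_T\|_p\ge\Gamma$. Some $H\subseteq[d]$ with $\|\delta_H\|_p\le3\Gamma/2$ meets all of them.*

*Proof.* If $\Gamma=\|\delta\|_p$, take $H=[d]$. Otherwise $p<\infty$. Put $w_k=(\delta_k/\|\delta\|_\infty)^p$, $V=\sum_kw_k^2$, $u=m^2/V$, and

$$\theta=(\Gamma/\|\delta\|_\infty)^p=\sqrt{V\ln(1+u)}.$$

Each given set has $w$-weight at least $\theta$. With $\lambda=\theta/(2V)$, select each $k$ independently with probability $1-e^{-\lambda w_k}\le\lambda w_k$. A given set is missed with probability at most $e^{-\lambda\theta}=(1+u)^{-1/2}$. Add one element from each missed set. Since $w_k\le1$ and $u/(1+u)\le\ln(1+u)$, the expected total weight is at most

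$$\lambda V+\frac{m}{\sqrt{1+u}}=\frac\theta2+\sqrt{\frac{Vu}{1+u}}\le\frac{3\theta}2.$$

Some outcome therefore has $\|\delta_H\|_p\le(3/2)^{1/p}\Gamma$. $\square$

**Lemma 3 (Estimation Error of the Rule).** *The set $\mathcal S$ in Algorithm 1 is nonempty. If $|\bar F_k(x)-f_k(x)|<\delta_k$ for all $x\in\mathcal X_m$ and all $k$, then every $x\in\mathcal X_m$ is $9\Gamma$-served.*

*Proof.* Fix $x\in\mathcal X_m$. Beating is a strict partial order, so some unbeaten $x'$ equals or beats $x$. Suppose $x'\notin\mathcal S$. Then a leader $y$ shadows $x'$. Choose an unbeaten $y'$ that equals or beats $y$. Since $\bar F(y')\le\bar F(y)$, the point $y'$ shadows $x'$, and any point that shadowed $y'$ would shadow $y$. Thus $y'$ is an unbeaten leader, and $y'\in\mathcal S$. In particular, $\mathcal S$ is nonempty.

Now assume the error bounds. Each $\Delta_k$ differs from the corresponding true difference by less than $2\delta_k$, so $f(x')\le f(x)$. If $x'\in\mathcal S$, then (E) holds. Otherwise $f_k(y')-f_k(x')$ is less than $4\delta_k$ for all $k$ and is negative for $k\notin T(y',x')$. Hence $\|(f(y')-f(x))_+\|_p\le4\Gamma$, and (E) holds again.

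For (I), let $\mathcal S_x$ be the set of $s\in\mathcal S$ with $f_k(s)>f_k(x)$ for all $k$. Every $z\ge0$ clears the other points of $\mathcal S$. For $s\in\mathcal S_x$ we have $\Delta(x,s)\ge-2\delta$, and $f_k(s)-f_k(x)<6\delta_k$ for $k\in T(x,s)$. It suffices to find a set $H$ with $\|\delta_H\|_p\le3\Gamma/2$ that meets $T(x,s)$ for all $s\in\mathcal S_x$, because we can then take $z=6\delta_H$. There are two cases.

Case (a): $x$ is a leader. Then $x$ shadows no point of $\mathcal S$. Hence $\|\delta_{T(x,s)}\|_p\ge\Gamma$ for all $s\in\mathcal S_x$, and Lemma 2 supplies $H$.

Case (b): some $y\in\mathcal X_m$ shadows $x$. Take $H=T(y,x)$, so that $\|\delta_H\|_p<\Gamma$. Let $s\in\mathcal S_x$. Since $y$ does not beat $s$, some $k$ satisfies

$$\Delta_k(y,x)+\Delta_k(x,s)=\Delta_k(y,s)<2\delta_k.$$

Both terms on the left are at least $-2\delta_k$, so both are less than $4\delta_k$. Therefore $k\in H\cap T(x,s)$. $\square$

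### 3.3 A Finite-Sample Bound for the Gap

**Theorem 1 (Finite-Sample Gap Bound).** *Let Assumptions 1 and 2 hold. For every design $\mathcal X_m$, every $n\ge1$, and every $\delta\in(0,\infty)^d$, Algorithm 1 satisfies*

$$\mathbb P\{G>\ell t+9\Gamma\}\le2dm\exp\Big(-\kappa n\min_k\min\{\delta_k^2/\eta_k^2,\ \delta_k/\eta_k\}\Big).$$

*Proof.* Combine Lemmas 1 and 3 with a union bound over (1). $\square$

Theorem 2 of Ondes and Hunter (2026) has the same right side, with $2\|\delta\|_p$ in place of $9\Gamma$. The rule with the smaller of these two quantities can be chosen before sampling. By (2),

$$\Gamma\le\|\delta\|_{2p}[\ln(1+m^2)]^{1/(2p)}\qquad\text{and}\qquad\Gamma\le m^{1/p}\|\delta\|_\infty.$$

When all $\delta_k$ equal $\delta_0$, we have $\Gamma=\delta_0\,h(d,m)^{1/(2p)}$, where

$$h(d,m):=d\min\{d,\ \ln(1+m^2/d)\}.$$

## 4 Lower Bounds for Sequential Algorithms

Henceforth $\mathcal X=[0,1]^q$, $r=\infty$, all $\eta_k$ equal $\eta$, and $N:=\ell/\tau$. An algorithm may randomize and may choose each call using all earlier results. After at most $b$ calls, it outputs finite nonempty sets $\mathcal S\subseteq\mathcal X_m\subset\mathcal X$, whose points it need not have simulated. It is *valid* if $\mathbb P\{G>\tau\}\le\alpha\le1/8$ on every instance that satisfies Assumptions 1 and 2.

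Our hard instances have errors that are independent across calls. They can be taken independent across distinct points for each $\xi$, so common random numbers do not help. In all lower-bound proofs we divide the objectives by $\tau$. The tolerance becomes $1$ and the Lipschitz constant becomes $N$. Each error is normal with standard deviation $\sigma=\eta/(2\tau)$. This is admissible because a standard normal variable has $\psi_1$-norm at most $2$.

### 4.1 Reduction to Testing

**Definition 1 (Configuration).** A *configuration* consists of a function $f_0:\mathcal X\to\mathbb R^d$, an amplitude $\mu>0$, disjoint *regions* $Q_1,\dots,Q_K\subset\mathcal X$, and nonempty sets $T_1,\dots,T_K\subseteq[d]$. Each $Q_i$ is divided into $J$ cubes, called *cells*, with tents $\psi_{i1},\dots,\psi_{iJ}$. The functions $f_0$ and $\mu\psi_{ij}1_{T_i}$ are $(N/2)$-Lipschitz. Moreover, for every

$$f=f_0+\mu\sum_{i,j}\psi_{ij}\theta_{ij},\qquad\theta_{ij}\in[-1,\infty)^d\text{ zero outside }T_i,\tag{3}$$

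every output with $G\le1$ has the following properties.

- (T1) If, for some $j$, at least $7/8$ of the entries of $\theta_{ij}$ in $T_i$ equal $-1$, then $\mathcal S$ meets $Q_i$.
- (T2) Among the regions $Q_i$ with $\theta_{ij}\ge0$ for all $j$, the set $\mathcal S$ meets at most $K/4$.

The tents are supported on cubes with disjoint interiors. Hence $f$ is $(1+\Theta)N/2$-Lipschitz if every $\|\theta_{ij}\|_\infty\le\Theta$.

**Lemma 4 (Cost of a Configuration).** *If a configuration exists and $K$ exceeds an absolute constant, then every valid algorithm has $b\ge\sigma^2\mu^{-2}KJ\ln(K/\alpha)/16$.*

*Proof.* On $Q_i$, let the objectives in $T_i$ share one normal error. Let all other errors be independent. Draw $\omega_1,\dots,\omega_K$ independently, with $\omega_i=0$ with probability $1/2$ and $\omega_i$ uniform on $[J]$ otherwise. In (3), put $\theta_{ij}=-1_{T_i}$ if $\omega_i=j$, and $\theta_{ij}=0$ otherwise.

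Let $\Lambda_{ij}$ be the likelihood ratio of $\omega_i=j$ against $\omega_i=0$. It is a product over the calls in cell $(i,j)$ and does not involve the other coordinates of $\omega$. The posterior distribution of $\omega$ is therefore a product, and the posterior odds of $\omega_i\ne0$ are $\Lambda_i=J^{-1}\sum_j\Lambda_{ij}$.

Let $U$ index the regions that $\mathcal S$ does not meet, and put $Y=\sum_{i\in U}\Lambda_i$. Given the data, the probability that $\omega_i=0$ for all $i\in U$ is $\prod_{i\in U}(1+\Lambda_i)^{-1}\le(1+Y)^{-1}$. By (T1), $\mathbb E[Y/(1+Y)]\le\alpha$. Markov's inequality gives $\mathbb P\{Y>8\alpha\}\le1/8+\alpha\le1/4$.

For large $K$, at least $3K/8$ of the $\omega_i$ vanish with probability at least $7/8$. Thus, with probability at least $1/2$, this event occurs together with $G\le1$ and $Y\le8\alpha$. In that case $\omega$ vanishes on $U$ by (T1), and $|U|\ge K/8$ by (T2). Jensen's inequality then gives

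$$\sum_{i\in U}\ln(1/\Lambda_i)\ge|U|\ln(|U|/Y)\ge\frac K8\ln\frac{K}{64\alpha}.$$

Consequently,

$$\mathbb E\sum_{i:\,\omega_i=0}\big(\ln(1/\Lambda_i)\big)_+\ge\frac K{16}\ln\frac{K}{64\alpha}.\tag{4}$$

On the other hand,

$$\big(\ln(1/\Lambda_i)\big)_+\le\Lambda_i+\ln(1/\Lambda_i)\le\Lambda_i+J^{-1}\sum_j\ln(1/\Lambda_{ij}).$$

Condition on any $\omega$ with $\omega_i=0$. Then $\Lambda_i$ has mean one. The mean of $\ln(1/\Lambda_{ij})$ is at most $\mu^2/(2\sigma^2)$ times the expected number of calls in cell $(i,j)$. The left side of (4) is therefore at most $K+\mu^2b/(2\sigma^2J)$, and the result follows for large $K$. $\square$

### 4.2 Two Configurations

The first configuration handles bounded $d$ and the infinity norm.

**Lemma 5 (Staircase Configuration).** *Let $d\ge2$, $k\in[d]\setminus\{2\}$, and $K=\lfloor N/(72d^{1/p})\rfloor\ge1$. There is a configuration with $K$ regions, $J=(3K)^{q-1}$, $\mu=6$, and all $T_i=\{k\}$. Its base function, regions, and cells do not depend on $k$. In (T2), $\mathcal S$ meets none of the regions concerned.*

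*Proof.* Put $w=1/(3K)$. Define $(\phi_1,\phi_2)$ on $[0,1]$ by linear interpolation between the following values:

- $(4i,-4i)$ at $3(i-1)w$, for $i\in[K+1]$;
- $(4i+4,-4i+2)$ throughout $I_i=[(3i-2)w,(3i-1)w]$, for $i\in[K]$.

Let the second objective of $f_0$ be $\phi_2(x_1)$, and let every other objective be $\phi_1(x_1)$. Divide $Q_i=I_i\times[0,1]^{q-1}$ into cubes of side $w$. The two Lipschitz constants in Definition 1 are at most $6d^{1/p}/w$ and $12/w$, and both are at most $N/2$.

Suppose all $\theta_{ij}\ge0$. Then each $s\in Q_i$ is worse, by at least $2$ on every objective, than any $x$ with $x_1=3(i-1)w$. No $z$ with $\|z\|_p\le1$ clears $s$ from $x$, so $s\notin\mathcal S$ by Lemma 1.

Suppose instead that $\theta_{ij}=-1_{\{k\}}$. At the center of cell $(i,j)$ we have $(f_k,f_2)=(4i-2,-4i+2)$. By (E), some $s\in\mathcal S$ has $f_k(s)\le4i-1$ and $f_2(s)\le-4i+3$. The second inequality forces $s_1>(3i-4)w$. In that range, $f_k\ge4i$ outside $Q_i$. Hence $s\in Q_i$. $\square$

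The second configuration produces the dependence on $d$. Its proof appears in Appendix A.1.

**Lemma 6 (Many-Objective Configuration).** *Let $p<\infty$, and put*

$$\bar d=\min\{d,\ N^{2q},\ N^p/\ln N\},\qquad\lambda=\min\{\bar d,\ \ln(N^{2q}/\bar d),\ \ln(N^p/d)\}.$$

*If $N\ge C$ and $258\le d\le cN^p$, then there is a configuration with*

$$K\ge cN^{q/(q+1)},\qquad KJ\ge cN^q,\qquad\mu^{-2}\ge c\,[\bar d(1+\lambda)]^{1/p}.$$

## 5 Sample Complexity

Let $b^*$ be the smallest budget of a valid algorithm, and define

$$\Psi:=\frac{\eta^2}{\tau^2}\,N^q\,h(d,N^q)^{1/p}\,\ln\frac{dN}\alpha.$$

**Theorem 2 (Minimax Budget).** *Fix $q\ge1$, $p\in[1,\infty]$, and $\epsilon\in(0,1)$. Let $d\ge2$, $\tau\le\eta$, $\alpha\le1/8$, and $N=\ell/\tau\ge C$. Then:*

1. *$b^*\le C\Psi$, and Algorithm 1 attains this bound.*
2. *If $p=\infty$ or $d\le N^{p-\epsilon}$, then $b^*\ge c\Psi$.*
3. *If $p<\infty$ and $d\le cN^p$, then $b^*\ge c\Psi/(\ln N)^{2/p}$.*
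4. *If $p<\infty$ and $d\ge CN^p\ln N$, then $b^*=0$.*

*Proof.* For Part 1, let $\mathcal X_m$ consist of the centers of $m=\lceil N\rceil^q$ congruent cubes that tile $\mathcal X$. Then $\ell t\le\tau/2$. Take every $\delta_k$ equal to $\delta_0=\tau/(18h(d,m)^{1/(2p)})$, so that $9\Gamma=\tau/2$. Since $h(d,m)\ge1$, we have $\delta_0\le\eta$. By Theorem 1, $n=\lceil\kappa^{-1}(\eta/\delta_0)^2\ln(2dm/\alpha)\rceil$ replications suffice. Since $m\le(2N)^q$ and $h(d,m)\le4^qh(d,N^q)$, we obtain $mn\le C\Psi$.

For Parts 2 and 3, first suppose $p=\infty$ or $d<258$. Lemmas 4 and 5 give $b^*\ge c\sigma^2N^q\ln(N/\alpha)$, which suffices when $d<258$.

When $p=\infty$, we also need a term in $\ln d$. Use the staircase with independent errors, and let $\mathbb P_0$ be the law under $f_0$. Some cell $(i,j)$ receives at most $b/(KJ)$ calls in expectation under $\mathbb P_0$. Put $n=\lfloor4b/(KJ)\rfloor$. Let $E$ be the event that this cell receives at most $n$ calls and $\mathcal S$ misses $Q_i$. By Lemma 5 and Markov's inequality, $\mathbb P_0(E)\ge5/8$. For $k\ne2$, let $\mathbb P_k$ be the law under $f_0-6\psi_{ij}1_{\{k\}}$. By (T1), $\mathbb P_k(E)\le1/8$.

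Let $\Lambda^{(k)}$ be the likelihood ratio of $\mathbb P_k$ against $\mathbb P_0$, computed from the first $n$ calls in the cell, or from all of them if there are fewer. Conditioning on one call at a time gives $\mathbb E_0[\Lambda^{(k)}\Lambda^{(k')}]=1$ for $k\ne k'$ and $\mathbb E_0[(\Lambda^{(k)})^2]\le e^{36n/\sigma^2}$. The average $\bar\Lambda$ of these $d-1$ ratios thus satisfies

$$\frac12\le\mathbb E_0[(1-\bar\Lambda)\mathbb I_E]\le\Big(\frac{e^{36n/\sigma^2}}{d-1}\Big)^{1/2}.$$

Hence $b\ge\sigma^2KJ\ln((d-1)/4)/144$. Together with the previous bound, this proves Part 2 for $p=\infty$.

Now suppose $p<\infty$ and $258\le d\le cN^p$. Since $\ln(dN/\alpha)\le(p+1)\ln(N/\alpha)$, Lemmas 4 and 6 give

$$b^*\ge c\,\sigma^2N^q[\bar d(1+\lambda)]^{1/p}\ln(dN/\alpha).$$

We have $h(d,N^q)\le\min\{N^{2q},Cd\ln N\}\le C\bar d(\ln N)^2$, which proves Part 3.

If $d\le N^{p-\epsilon}$, then $\bar d=\min\{d,N^{2q}\}$ for large $N$. When $d\ge N^{2q}$, we have $h(d,N^q)\le\bar d$. When $d<N^{2q}$, we have

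$$\ln(N^p/d)\ge\epsilon\ln N\ge\frac{\epsilon}{2q}\ln(N^{2q}/d),$$

and therefore $h(d,N^q)\le C\bar d(1+\lambda)$. This proves Part 2.

For Part 4, return the whole grid from Part 1 without sampling. Condition (E) holds with $s=x$ at every grid point. Fix a grid point $x$ and put $z_0=\ell(e/d)^{1/p}$. For each $s$, the bound $\|f(s)-f(x)\|_p\le\ell$ shows that at most $d/e$ objectives have $f_k(s)-f_k(x)>z_0$. Draw $j=\lfloor\ln m\rfloor+1$ objectives independently and uniformly, and call the resulting set $H$. The probability that $z_01_H$ fails to clear some $s$ is at most $me^{-j}<1$. Thus (I) holds with $\rho=\ell(ej/d)^{1/p}$. This is at most $\tau/2$ when $d\ge e(2N)^pj$, and Lemma 1 then gives $G\le\tau$. $\square$

For finite $p$ and fixed $\alpha$, Theorem 2 describes the whole range of polynomial growth $d=N^a$. The budget is $(\eta/\tau)^2N^{q+\min\{a,2q\}/p+o(1)}$ for $0<a<p$, and it is zero for $a>p$.

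For fixed $d\ge2$, the theorem shows that the rate $(b/\ln b)^{-1/(q+2)}$ of Ondes and Hunter (2026) is minimax optimal, including its logarithm. By contrast, for one objective with bounded errors, median elimination (Even-Dar et al. 2006) on the same grid removes the logarithm.

The next result shows that the gain in $d$ requires a different returned set.

**Proposition 1 (Cost of Sample Nondominance).** *Let $N\ge C$. Suppose a valid algorithm samples a fixed design equally and returns the sample-nondominated points. Then $b\ge c(\eta/\tau)^2N^qd^{2/p}\ln N$.*

*Proof.* Tile $\mathcal X$ by $J=\lfloor N/4\rfloor^q$ congruent cubes with tents $\psi_j$. Consider the $N$-Lipschitz functions $-2d^{-1/p}\psi_j1_{[d]}$, $j\in[J]$. Let all objectives share one normal error in each call.

The estimated vectors lie on a line, so exactly one point is returned, almost surely. By (E), $G\le1$ forces this point into the interior of cube $j$. The Kullback–Leibler divergence from the law under $f=0$, averaged over $j$, is at most $2b/(J\sigma^2d^{2/p})$. By Fano's inequality, this average is at least $(1-\alpha)\ln J-\ln2$. $\square$

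The hard instances in Lemma 4 use errors that are correlated across objectives, as Assumption 2 permits. The following theorem, proved in Appendix A.2, shows that correlation affects only the logarithmic factors in $N$.

**Theorem 3 (Independent Normal Errors).** *Let $p<\infty$, $N\ge C$, and $2\le d\le N^{p-\epsilon}$. Suppose an algorithm achieves $\mathbb P\{G>\tau\}\le1/8$ for every $\ell$-Lipschitz $f$ when all errors are i.i.d. normal with variance $\eta^2/4$. Then*

$$b\ge c\,\frac{\eta^2}{\tau^2}\,N^q\min\{d,N^{2q}\}^{1/p}(\ln N)^{-(6q+4)}.$$

## 6 Concluding Remarks

Equal allocation on a grid is minimax optimal for the exclusion–inclusion gap, provided that the returned set is chosen by Algorithm 1. With many objectives and a finite $p$-norm, the required budget is polynomially smaller than that of the sample-nondominated set. Part 4 of Theorem 2 also marks a limit of the indicator. If $d$ grows while $\ell$ and $\tau$ stay fixed, the gap eventually accepts an unscreened grid.

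The exact order of $b^*$ for $N^{p-\epsilon}<d<CN^p\ln N$ remains open, as do the exact logarithmic factors under independent errors. We have not optimized the constants, and those in the lower bounds are far from practical values.

## A Deferred Proofs

### A.1 Proof of Lemma 6

We build many regions, each slightly worse than a collection of reference points. One reference point would not suffice, because an algorithm could clear most regions from it with one small set of objectives and then return them without sampling.

**Step 1: Words and anchors.** Put $\beta=1/200$, and let $L\ge128$ be an integer. A *subcube* of $\{0,1\}^L$ of codimension $j$ is obtained by fixing $j$ coordinates. We claim that there is a list of $R\le2^L$ words $a\in\{0,1\}^L$, called *anchors*, with two properties.

- (W1) The set $\mathcal W$ of words that differ from every anchor in at least $L/4$ positions has at least $2^{L-1}$ elements.
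- (W2) For every union $U$ of subcubes of codimension at most $\beta L$, the fraction of anchors in $U$ is at most $2^{-L}|U|+1/32$.

The argument is the counting bound of Blumer et al. (1987). The number of such subcubes is at most $\sum_{j\le\beta L}\binom{2L}j\le(2e/\beta)^{\beta L}\le e^{L/16}$. Draw $R=\lceil512e^{L/16}\rceil\le2^L$ independent uniform words. By Hoeffding's inequality, a given union violates (W2) with probability at most $\exp(-e^{L/16})$. There are at most $2^{e^{L/16}}$ unions, so some list satisfies (W2). For any list, Hoeffding's inequality bounds the fraction of words outside $\mathcal W$ by $Re^{-L/8}\le1/2$. This gives (W1).

**Step 2: The base function.** Suppose that positive integers $L\ge128$, $M$, and $M_1$ satisfy

$$2M^{2q}L+2\le d,\qquad M_1\ge2^L,\qquad\max\big\{MM_1^{q+1},\ 2^Ld^{1/p},\ (M^{2q}L\ln(2M))^{1/p}\big\}\le c_0N,\tag{5}$$

where $c_0=c_0(q,p)$ is fixed in Step 3. Put

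$$B=M^q,\qquad A=64\cdot3^q/\beta,\qquad\gamma=(A/(BL))^{1/p},\qquad\mu=2\gamma.$$

Assign $B$ *main* objectives to each type $(v,l,o)\in[B]\times[L]\times\{0,1\}$. This uses $2B^2L$ objectives. Call two of the remaining objectives *labels*.

Tile $[0,1/3]^q$ by $B$ congruent cubes $V_v$, called *blocks*, with centers $x_v$. Put

$$\rho_v(x)=\max\{1,\ 6M\|x-x_v\|_\infty\},$$

which equals one on $V_v$ and never exceeds $6M$. For $y\ge1$, the spacing of the centers gives two counting bounds.

- (N1) For each $x$, at most $(3y)^q$ indices $v$ have $\rho_v(x)\le y$.
- (N2) For each $v$, at most $(3y)^q$ blocks contain a point with $\rho_v\le y$.

Define $g_k(x)=(A\rho_v(x)^q/B)^{1/p}$ if objective $k$ has type $(v,l,o)$, and $g_k=2$ if $k$ is not main. Put $\zeta(x)=\min\{1,(2-3x_1)_+\}$.

Tile each block by $M_1^q$ congruent subcubes, numbered $u\in[M_1^q]$. For $i=(v,u)$, let the region $Q_i$ be the cube that is concentric with subcube $u$ of $V_v$ and has half its side. Thus $K=(MM_1)^q$. Let $\zeta_i$ be the minimum of one and twice the tent on that subcube. It equals one on $Q_i$.

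Assign words $\chi^u\in\mathcal W$ to the numbers $u$ cyclically. By (W1) and (5), each word is used at most $4M_1^q2^{-L}$ times. Let $T_i$ consist of the $BL$ objectives of types $(v,l,\chi^u_l)$, $l\in[L]$. Let $e_i\in\mathbb R^d$ equal $\gamma-(A/B)^{1/p}$ on $T_i$, equal $(2u,\,2(M_1^q-u))$ on the labels, and vanish elsewhere.

Finally, give each entry $a$ of the anchor list its own cube of side $2^{-L}/3$ in $[2/3,1]^q$, with disjoint interiors. Denote its center by $x^a$ and its tent by $\varphi_a$. Let $O_a$ be the set of main objectives whose type $(v,l,o)$ has $o=a_l$. Define

$$f_0=\zeta g+\sum_i\zeta_ie_i-2\sum_a\varphi_a1_{O_a}.$$

On $Q_i$, the objectives in $T_i$ equal $\gamma$, the other main objectives equal $g_k$, and the remaining objectives are at least $2$. Outside the anchor cubes, $f_0\ge0$. Also, $f_0(x^a)=-2\cdot1_{O_a}$.

**Step 3: Lipschitz bounds.** Along a segment traversed at unit speed in the infinity norm, we have almost everywhere

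$$\|g'\|_p^p\le CLM^p\sum_v\rho_v^{q-p}.$$

Grouping the $\rho_v$ dyadically and using (N1) gives

$$\sum_v\rho_v^{q-p}\le C\sum_{0\le j\le\log_2(6M)}2^{j(2q-p)}\le C\big(1+M^{2q-p}\ln(2M)\big).$$

Since $\|g\|_p\le Cd^{1/p}$, the function $\zeta g$ has Lipschitz constant at most

$$C\big[d^{1/p}+L^{1/p}M+(M^{2q}L\ln(2M))^{1/p}\big].$$

Because $L\le M_1$, we have $L^{1/p}M\le MM_1^{q+1}$ and $\|e_i\|_p\le CM_1^q$. Within each of the two sums in $f_0$, the terms are supported on cubes with disjoint interiors. These sums therefore have Lipschitz constants at most $CMM_1^{q+1}$ and $C2^Ld^{1/p}$. By (5), $f_0$ is $(N/2)$-Lipschitz if $c_0$ is small.

Divide each region into $J=M_2^q$ congruent cells, where $M_2=\lfloor N/(48A^{1/p}MM_1)\rfloor$. For small $c_0$ we have $M_2\ge1$, and so $KJ\ge cN^q$. The tents are $12MM_1M_2$-Lipschitz and $\|\mu1_{T_i}\|_p=2A^{1/p}$. Hence $\mu\psi_{ij}1_{T_i}$ is $(N/2)$-Lipschitz.

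**Step 4: Property (T1).** Let $f$ have the form (3), and suppose $G\le1$. Let $x$ be the center of a cell of $Q_i$, $i=(v,u)$, that satisfies the condition in (T1). Then $f_k(x)=-\gamma$ for all but at most $BL/8$ of the objectives $k\in T_i$. Take $s\in\mathcal S$ from (E).

The point $s$ cannot lie in another region of $V_v$, because one of its labels would exceed that of $x$ by at least $2$. Suppose $s$ lies in no region of $V_v$. Then $f_k(s)=f_{0,k}(s)$ for $k\in T_i$. At least $BL/4$ of these values are nonnegative. This is clear outside the anchor cubes, and in the cube of $a$ it follows from $|T_i\setminus O_a|\ge BL/4$. Thus

$$\|(f(s)-f(x))_+\|_p^p\ge\gamma^pBL/8=A/8>1,$$

a contradiction. Hence $s\in Q_i$.

**Step 5: Property (T2).** By Lemma 1, each anchor $a$ has a vector $z^a\ge0$ with $\|z^a\|_p\le1$ that clears all of $\mathcal S$ from $x^a$. Let $H_{a,v}$ be the set of $l\in[L]$ such that $z^a_k\ge\gamma$ for some objective $k$ of type $(v,l,0)$ or $(v,l,1)$. Call the pair $(a,v)$ *bad* if either of the following holds.

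- (B1) $|H_{a,v}|>\beta L$.
- (B2) $z^a_k\ge g_k(x)$ for some main objective $k$ and some $x\in V_v$.

Fix $a$. Since $\gamma^p\sum_v|H_{a,v}|\le1$, at most $B/(A\beta)\le B/64$ blocks satisfy (B1). By (N2), a given objective $k$ causes (B2) in at most $3^qB(z_k^a)^p/A$ blocks; it causes none if $(z_k^a)^p<A/B$. Summing over $k$, at most $B/64$ blocks satisfy (B2). Therefore, if $\pi_v$ is the fraction of anchors that are bad for $v$, the average of $\pi_v$ over $v$ is at most $1/32$.

Let $s\in\mathcal S\cap Q_i$, where $i=(v,u)$ and all $\theta_{ij}\ge0$. Suppose $(a,v)$ is not bad. Some objective $k$ satisfies

$$1\ge z_k^a\ge f_k(s)-f_k(x^a)\ge f_{0,k}(s)+2\,\mathbb I\{k\in O_a\}.$$

It follows that $k$ is main and $k\notin O_a$. Since (B2) fails, $k\in T_i$. Thus $k$ has type $(v,l,\chi_l^u)$ for some $l\in H_{a,v}$ with $\chi^u_l\ne a_l$. In other words, $\chi^u$ lies outside

$$U_v:=\bigcup_{a:\,(a,v)\text{ not bad}}\big\{\chi:\chi_l=a_l\text{ for all }l\in H_{a,v}\big\}.$$

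This union of subcubes contains every anchor that is not bad for $v$. By (W2), its complement contains at most a fraction $\pi_v+1/32$ of all words. Hence at most a fraction $4(\pi_v+1/32)$ of the regions in $V_v$ carry a word outside $U_v$. Averaging over $v$ bounds the number of regions counted in (T2) by $K/4$.

**Step 6: Choice of parameters.** Put $c_1=1/(4q(q+1)p)$. For a small constant $c_2\le1/2$, take

$$L=\max\{128,\lfloor c_1\lambda\rfloor\},\qquad M=\max\{1,\lfloor c_2(\bar d/L)^{1/(2q)}\rfloor\},\qquad M_1=\lfloor(c_0N/M)^{1/(q+1)}\rfloor.$$

We verify (5). If $M>1$, then $M^{2q}L\le c_2^{2q}\bar d$ and $2M\le N$. These give $2M^{2q}L+2\le d$ and, for small $c_2$, $M^{2q}L\ln(2M)\le(c_0N)^p$. If $M=1$, the same two inequalities follow from $d\ge258$, $L\le\max\{128,d/8\}$, and $L\le128+p\ln N$, for large $N$.

Next, $\lambda\le\ln(N^p/d)$ gives

$$2^Ld^{1/p}\le2^{128}N(d/N^p)^{1/(2p)},$$

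which is at most $c_0N$ when $d\le cN^p$. Similarly, $\lambda\le\ln(N^{2q}/\bar d)$ gives

$$2^{(q+1)L}\le2^{128(q+1)}\big(N\bar d^{-1/(2q)}\big)^{1/2}.$$

If $M=1$, the right side is at most $c_0N$ for large $N$. If $M>1$, then $M\le c_2\bar d^{1/(2q)}$ and $N\bar d^{-1/(2q)}\ge1$, so $2^{(q+1)L}M\le2^{128(q+1)}c_2N\le c_0N$ for small $c_2$. In both cases $M_1\ge2^L$. The bound $MM_1^{q+1}\le c_0N$ holds by definition.

Finally, $MM_1\ge(c_0N)^{1/(q+1)}/2$, and $(BL)^2\ge(c_2/2)^{2q}\bar dL\ge c\bar d(1+\lambda)$. Since $K=(MM_1)^q$ and $\mu^{-2}=(BL/A)^{2/p}/4$, the lemma follows. $\square$

### A.2 Proof of Theorem 3

For $d<258$, Lemmas 4 and 5 suffice, because the staircase uses independent errors. For larger $d$ we use moment matching, as Juditsky and Nemirovski (2002) and Blanchard et al. (2018) do for tests of nonnegativity.

Put $D=\lceil2\log_2d\rceil+6$ and $\Theta=400D^2\le C(\ln N)^2$. Let $u_j=\Theta(1-\cos(j\pi/D))/2$ for $j=0,\dots,D$. Lagrange interpolation gives weights $w_j$, of sign $(-1)^j$, such that $P(-1)=\sum_jw_jP(u_j)$ for every polynomial $P$ of degree at most $D$. Take $P$ to be the Chebyshev polynomial of degree $D$ evaluated at $1-2u/\Theta$. Then

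$$\sum_j|w_j|=\cosh\big(D\operatorname{arccosh}(1+2/\Theta)\big)\le\cosh(2D/\sqrt\Theta)<64/63.$$

Let $\nu_0$ put mass $(w_j)_+$ at each $u_j$. Let $\nu_1$ put mass $1$ at $-1$ and mass $(-w_j)_+$ at each $u_j$. The two measures have equal total mass, and we normalize both. They then share their first $D$ moments, $\nu_0$ is supported on $[0,\Theta]$, and $\nu_1(\{-1\})\ge63/64$.

Apply Lemma 6 with $N/\Theta$ in place of $N$. This is permitted for large $N$, since then $d\le(N/\Theta)^{p-\epsilon/2}$. Every function (3) with entries in $[-1,\Theta]$ is $N$-Lipschitz. Under the null prior, draw all entries of all $\theta_{ij}$ on $T_i$ independently from $\nu_0$. Put $n=\lfloor8b/(KJ)\rfloor$.

By (T2), the expected fraction of regions met is at most $1/4+1/8$. At most $1/8$ of the cells receive more than $n$ calls. Hence there is a cell $(i,j)$ for which the following event $E$ has null probability at least $1/2$: the cell receives at most $n$ calls and $\mathcal S$ misses $Q_i$.

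Under the alternative prior, draw the entries of this one vector $\theta_{ij}$ from $\nu_1$ instead. By Markov's inequality, the condition in (T1) holds with probability at least $7/8$. Thus $E$ has probability at most $1/4$.

The indicator of $E$ can be simulated from $n$ independent observations $\mu\theta_{ij}+\sigma W$, with $W$ standard normal in $\mathbb R^d$, and independent randomness. To simulate a call at a point $x$ of the cell, multiply the next observation by $\psi_{ij}(x)$. Then add $f_0(x)$ and independent normal noise of variance $\sigma^2(1-\psi_{ij}(x)^2)$ on each objective. The two laws of these $n$ observations must therefore be at total variation distance at least $1/4$.

Suppose $\mu\Theta\sqrt n\le\sigma$. By sufficiency, each objective in $T_i$ contributes one variable $y+W_1$, where $|y|\le1$ and the two laws of $y$ share their first $D$ moments. Expand the density ratio of $y+W_1$ to $W_1$ in Hermite polynomials and apply the Cauchy–Schwarz inequality. This bounds the total variation distance for one objective by

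$$\Big(\sum_{j>D}1/j!\Big)^{1/2}\le2^{(1-D)/2}<\frac1{4d}.$$

Summing over the objectives gives a contradiction. Hence $n>\sigma^2/(\mu\Theta)^2$, and Lemma 6 yields

$$b\ge\frac{KJn}8\ge c\,\sigma^2\,\Theta^{-2}(N/\Theta)^q\min\{d,(N/\Theta)^{2q}\}^{1/p}.$$

The result follows from $\Theta\le C(\ln N)^2$ and $p\ge1$. $\square$
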